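\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\fW}{\mathfrak{W}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\fZ}{\mathfrak{Z}}

\title{A coupling proof of the symmetric matrix normal\\ approximation to the Wishart law}
\author{Claude}
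\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaunt and Ouimet used Stein's method to bound the Wasserstein distance between a centered and rescaled $d\times d$ Wishart matrix and the symmetric matrix normal distribution with the same covariance. We give a short elementary proof of their bound, for every real shape parameter $\alpha>d-1$ and every positive definite scale matrix $\Sigma$. The proof builds a Gaussian matrix from the Bartlett factor of the Wishart matrix and compares the two entry by entry. It yields the smaller bound $[(2d-1)\{\tr(\Sigma)^2+\|\Sigma\|_F^2\}/\alpha]^{1/2}$, even for the quadratic Wasserstein distance. A sine test function shows that the rate $\alpha^{-1/2}$ is optimal for each fixed $d$ and $\Sigma$.

\medskip
\noindent\textbf{Keywords:} Bartlett decomposition; coupling; symmetric matrix normal; Wasserstein distance; Wishart distribution.

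\noindent\textbf{MSC2020:} Primary 60F05; Secondary 60B20, 62E17, 62H10.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Gaussian approximation of Wishart matrices is a basic limit theorem of multivariate analysis, and its accuracy has been studied in several metrics. In total variation, Bubeck et al.\ \cite{BDER} and Jiang and Li \cite{JL} identified the threshold $\alpha\asymp d^3$, where $d$ is the dimension and $\alpha$ the number of degrees of freedom; quantitative bounds are given in \cite{Meyer,Ouimet}. For integer $\alpha$ and identity scale, Wasserstein bounds of order $(d^3/\alpha)^{1/2}$ are contained in the work of Nourdin and Zheng \cite{NZ}, based on the Malliavin--Stein method, and, for the off-diagonal entries, in that of Mikulincer \cite{Mik}, based on Stein kernels.

Gaunt and Ouimet \cite[Proposition~4.1]{GO} recently obtained an explicit Wasserstein bound for all real $\alpha>d-1$ and all positive definite scale matrices, and showed that its rate in $\alpha$ is optimal. To do so, they developed Stein's method for the symmetric matrix normal (SN) distribution. Their argument solves the Stein equation of a matrix Ornstein--Uhlenbeck process, bounds the second derivative of the solution using \cite{GOR}, and compares the generator with that of a Wishart diffusion through the Stein characterization in \cite{BGORS}. Optimality comes from an Edgeworth expansion.

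Here we prove this approximation theorem, with a smaller bound, by a direct coupling. The triangular Bartlett factor of a standard Wishart matrix has independent entries, and those below the diagonal are already standard normal. We keep them, replace the diagonal entries by their Gaussian quantile transforms, and reflect across the diagonal. The result belongs to the Gaussian orthogonal ensemble (GOE). Its entries have the same variances as those of the normalized Wishart matrix, so only one covariance per entry has to be estimated. Off the diagonal this is a one-line computation, and on the diagonal it is an application of the Cauchy--Schwarz inequality. No Stein equation, diffusion or transport inequality is used. The Bartlett decomposition is classical \cite{Bartlett}, and the underlying Gram--Schmidt orthogonalization was used by Brennan et al.\ \cite[Section~5.3]{BBH} in a total variation comparison of Wishart and GOE matrices.

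Section~\ref{sec:definitions} fixes the notation. The coupling is constructed in Section~\ref{sec:coupling}, and the approximation theorem is stated in Section~\ref{sec:Wishart}. Section~\ref{sec:Stein} is an independent complement: it records the solution and regularity theorems of \cite{GO}, which our argument bypasses, in a form that has a short classical proof. All proofs are in Section~\ref{sec:proofs}.

\section{Definitions and notation}\label{sec:definitions}

We write $\Sym^d$ for the space of real symmetric $d\times d$ matrices, with the Frobenius inner product $\langle\cdot,\cdot\rangle_F$ and norm $\|\cdot\|_F$, and $\Sym^d_{++}$ for the positive definite cone. The spectral norm is $\|\cdot\|_2$ and the Kronecker symbol is $\delta_{ij}$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

For laws $\mu,\mu'$ on $\Sym^d$ with finite second moments, set
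\[
d_{\mathrm W}(\mu,\mu'):=\sup_h\Big|\int h\,\rd\mu-\int h\,\rd\mu'\Big|,
\qquad
d_{\mathrm W,2}(\mu,\mu'):=\inf\big(\EE\|\fX-\fX'\|_F^2\big)^{1/2}.
\]
Here $h$ ranges over the $1$-Lipschitz functions on $(\Sym^d,\|\cdot\|_F)$, and $(\fX,\fX')$ over the couplings of $\mu$ and $\mu'$. By the Cauchy--Schwarz inequality, $d_{\mathrm W}\le d_{\mathrm W,2}$.

Let $\fG$ be a $d\times d$ matrix with independent $\mathcal N(0,1)$ entries. A \emph{GOE matrix} is one distributed as $(\fG+\fG^\top)/\sqrt2$. Equivalently, it is symmetric and its entries with $i\ge j$ are independent $\mathcal N(0,1+\delta_{ij})$ variables. Its law, like that of $\fG$, is invariant under orthogonal conjugation.

For real $\alpha>d-1$ and $\Sigma\in\Sym^d_{++}$, the \emph{Wishart law} $\mathcal W_d(\alpha,\Sigma)$ has density proportional to
\begin{equation}\label{eq:density}
\det(S)^{(\alpha-d-1)/2}\exp\{-\tr(\Sigma^{-1}S)/2\},\qquad S\in\Sym^d_{++}.
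\end{equation}
It follows that, for invertible $A$, the linear map $S\mapsto ASA^\top$ sends $\mathcal W_d(\alpha,I_d)$ to $\mathcal W_d(\alpha,AA^\top)$. The next fact is standard; see \cite[Theorem~3.2.14]{Muirhead}. We recall its proof to make clear that $\alpha$ need not be an integer.

\begin{lemma}[Bartlett decomposition]\label{lem:Bartlett}
Let $\alpha>d-1$. Let $\fT$ be a $d\times d$ lower triangular matrix with positive diagonal and independent entries, where $\fT_{jj}^2\sim\chi^2_{\alpha-j+1}$ and $\fT_{ij}\sim\mathcal N(0,1)$ for $i>j$. Then $\fT\fT^\top\sim\mathcal W_d(\alpha,I_d)$.
\end{lemma}

\section{A coupling of Wishart and GOE matrices}\label{sec:coupling}

For real $\nu>0$, let $F_\nu$ be the $\chi^2_\nu$ distribution function and put $u_\nu:=\Phi^{-1}\circ F_\nu$. This is a smooth increasing bijection from $(0,\infty)$ to $\R$, and it sends $\chi^2_\nu$ to $\mathcal N(0,1)$.

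\begin{lemma}[Covariance under the quantile coupling]\label{lem:scalar}
If $\nu>0$ and $Q\sim\chi^2_\nu$, then
\[
\EE[Q\,u_\nu(Q)]\ge\sqrt2\,\EE\big[\sqrt Q\big]
\qquad\text{and}\qquad
\EE\big[\sqrt Q\big]\ge\frac{\nu}{\sqrt{\nu+1}}.
\]
\end{lemma}

\begin{remark}
The second inequality is a case of Wendel's inequality \cite{Wendel}. The first is equivalent to
\[
\EE\big[\{Q-\nu-\sqrt{2\nu}\,u_\nu(Q)\}^2\big]\le\EE\big[(\sqrt{2Q}-\sqrt{2\nu})^2\big].
\]
Since $x\mapsto2x$ is the Stein kernel of $\chi^2_\nu$, this is a scalar relative of the transport inequality of Ledoux et al.\ \cite[Proposition~3.1]{LNP}. Square roots of Stein kernels also appear in the stability estimates of Fathi and Mikulincer \cite{FM}. Our proof relies on none of these results.
\end{remark}

With $\fT$ as in Lemma~\ref{lem:Bartlett}, define two symmetric matrices $\fX$ and $\fH$ by
\begin{equation}\label{eq:coupling}
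\fX:=\frac{\fT\fT^\top-\alpha I_d}{\sqrt\alpha},
\qquad
\fH_{ij}=\fH_{ji}:=
\begin{cases}
\fT_{ij}, & i>j,\\
\sqrt2\,u_{\alpha-j+1}(\fT_{jj}^2), & i=j.
\end{cases}
\end{equation}

\begin{proposition}[Entrywise error of the coupling]\label{prop:coupling}
Let $\alpha>d-1$. Then $\fH$ is a GOE matrix, and
\begin{equation}\label{eq:entrywise}
\EE\big[(\fX_{ij}-\fH_{ij})^2\big]\le(1+\delta_{ij})\,\frac{2j-1}{\alpha},\qquad 1\le j\le i\le d.
\end{equation}
\end{proposition}

\section{The SN approximation to the Wishart distribution}\label{sec:Wishart}

The SN matrix with the same mean and covariance as $\fW\sim\mathcal W_d(\alpha,\Sigma)$ is
\[
\fZ:=\alpha\Sigma+\sqrt\alpha\,\Sigma^{1/2}\,\frac{\fG+\fG^\top}{\sqrt2}\,\Sigma^{1/2}.
\]
As in \cite{GO}, we compare the law $\mu_{\fW}$ of $(\fW-\alpha\Sigma)/\sqrt\alpha$ with the law $\mu_{\fZ}$ of $(\fZ-\alpha\Sigma)/\sqrt\alpha$. Inequality \eqref{eq:GO} below and the optimality of its rate make up Proposition~4.1 of \cite{GO}.

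\begin{theorem}[Wasserstein bounds for the Wishart law]\label{thm:main}
For every $d\ge1$, every real $\alpha>d-1$ and every $\Sigma\in\Sym^d_{++}$,
\begin{equation}\label{eq:main}
d_{\mathrm W,2}(\mu_{\fW},\mu_{\fZ})\le\sqrt{\frac{2d-1}{\alpha}\,\big\{\tr(\Sigma)^2+\|\Sigma\|_F^2\big\}}.
\end{equation}
In particular,
\begin{equation}\label{eq:GO}
d_{\mathrm W}(\mu_{\fW},\mu_{\fZ})\le\frac{\|\Sigma^{-1}\|_2}{\sqrt{\pi\alpha}}
\sqrt{\big\{(d+2)\tr(\Sigma)^2+\|\Sigma\|_F^2\big\}\big\{\tr(\Sigma)^2+\|\Sigma\|_F^2\big\}}.
\end{equation}
The rate $\alpha^{-1/2}$ cannot be improved: for each fixed $d$ and $\Sigma$,
\begin{equation}\label{eq:lower}
\liminf_{\alpha\to\infty}\sqrt\alpha\,d_{\mathrm W}(\mu_{\fW},\mu_{\fZ})\ge\frac{4}{3e}\,\|\Sigma\|_2.
\end{equation}
\end{theorem}

\begin{remark}
For $\Sigma=I_d$, the bound \eqref{eq:main} is of order $d^{3/2}/\sqrt\alpha$, as in \cite{Mik,NZ}, whereas \eqref{eq:GO} is of order $d^{5/2}/\sqrt\alpha$. Since \eqref{eq:main} does not involve $\Sigma^{-1}$, it also stays bounded when $\Sigma$ approaches a singular matrix. The lower bound in \cite{GO} is stated for $d=1$ and $\Sigma=1$.
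\end{remark}

\section{A complement on the SN Stein equation}\label{sec:Stein}

Theorem~\ref{thm:main} does not depend on this section. Theorems~3.4 and~3.5 of \cite{GO} are deduced there from the matrix normal theory of \cite{GOR}. For completeness, we prove them directly and without coordinates. The method is the semigroup argument of Barbour \cite{Barbour} and G\"otze \cite{Gotze}, with the constants of Gaunt \cite{Gaunt}, and we claim no novelty for it.

Fix $M\in\Sym^d$ and commuting $\Psi,\Sigma\in\Sym^d_{++}$. Let $\fN$ be a centered Gaussian element of $\Sym^d$ with covariance operator $KU:=(\Psi U\Sigma+\Sigma U\Psi)/2$. The SN distribution $\gamma$ with mean $M$ and scales $\Psi,\Sigma$ is the law of $M+\fN$. The Ornstein--Uhlenbeck process of \cite{GO} solves $\rd\mathfrak Y_t=(M-\mathfrak Y_t)\,\rd t+\sqrt2\,\rd\mathfrak B_t$, where $\mathfrak B$ is a Brownian motion in $\Sym^d$ with covariance $K$. Variation of constants gives its semigroup,
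\[
\PP_th(Y)=\EE\big[h\big(M+e^{-t}(Y-M)+\sigma_t\fN\big)\big],\qquad \sigma_t:=\sqrt{1-e^{-2t}},
\]
which leaves $\gamma$ invariant.

For $\beta\in(0,1]$, let $C^{0,\beta}$ be the class of functions on $\Sym^d$ with finite $\beta$-H\"older seminorm $[h]_\beta$, and define $d_{\mathrm{HK},\beta}$ like $d_{\mathrm W}$ but with the supremum over $[h]_\beta\le1$. For an integer $p\ge0$, let $\Lip_p$ be the class of functions having partial derivatives up to order $p$, those of order $p$ being Lipschitz. We write $\partial_U$ for the derivative in the direction $U$, $\|\cdot\|_\infty$ for the essential supremum norm, $\delta_Y$ for the point mass at $Y$, and $\bar h:=h-\int h\,\rd\gamma$.

\begin{proposition}[Solution and regularity]\label{prop:Stein}
Let $h$ belong to one of the classes $C^{0,\beta}$ or $\Lip_p$. Then $f_h:=-\int_0^\infty\PP_t\bar h\,\rd t$ is well defined, and $(\PP_sf_h-f_h)/s\to\bar h$ pointwise as $s\downarrow0$. Moreover, the following hold for $m\ge1$ and $Y,U_1,\ldots,U_m\in\Sym^d$.
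\begin{enumerate}
\item[(a)] If $h\in C^{0,\beta}$, then
\[
|f_h(Y)|\le\frac{[h]_\beta}{\beta}\,d_{\mathrm{HK},\beta}(\delta_Y,\gamma)\le\frac{[h]_\beta}{\beta}\big\{\|Y-M\|_F^\beta+\EE\|\fN\|_F^\beta\big\}.
\]
\item[(b)] If $h\in\Lip_{m-1}$, then $f_h\in C^m$ and
$\|\partial_{U_1}\cdots\partial_{U_m}f_h\|_\infty\le m^{-1}\|\partial_{U_1}\cdots\partial_{U_m}h\|_\infty$.
\item[(c)] If $m\ge2$ and $h\in\Lip_{m-2}$, or if $m=1$ and $h\in C^{0,\beta}$ is bounded, then $f_h\in C^m$ and
\[
\|\partial_{U_1}\cdots\partial_{U_m}f_h\|_\infty\le\frac{\Gamma(m/2)}{\sqrt2\,\Gamma((m+1)/2)}\,\|K^{-1/2}U_1\|_F\,\|\partial_{U_2}\cdots\partial_{U_m}\bar h\|_\infty,
\]
where $\|K^{-1/2}U_1\|_F\le\|(\Psi\Sigma)^{-1/2}\|_2\|U_1\|_F$.
\end{enumerate}
\end{proposition}

\begin{remark}
The opening assertion and (a) are Theorem~3.4 of \cite{GO}. Taking the $U_k$ in (b) and (c) from an orthonormal basis, in any order, gives the three coordinate estimates of Theorem~3.5 there. Taking suprema over unit directions gives the other three.
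\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:Bartlett}}

The map $T\mapsto S=TT^\top$ is a bijection from the lower triangular matrices with positive diagonal onto $\Sym^d_{++}$. If the entries with $i\ge j$ are listed column by column, its Jacobian matrix is triangular, with diagonal entries $\partial S_{ij}/\partial T_{ij}=(1+\delta_{ij})T_{jj}$. The Jacobian is therefore $2^d\prod_jT_{jj}^{d-j+1}$, and \eqref{eq:density} with $\Sigma=I_d$ pulls back to a multiple of
\[
\prod_{j}T_{jj}^{\alpha-j}e^{-T_{jj}^2/2}\prod_{i>j}e^{-T_{ij}^2/2}.
\]
Up to normalization, this is the density of $\fT$.\qed

\subsection{Proof of Lemma~\ref{lem:scalar}}

Write $u=u_\nu$ and $Z=u(Q)$, and let $\rho$ be the density of $Q$. From $\varphi'(z)=-z\varphi(z)$ and $\{2x\rho(x)\}'=(\nu-x)\rho(x)$, we get
\[
\EE[Z\,\ind_{\{Q>x\}}]=\varphi(u(x)),\qquad \EE[(Q-\nu)\,\ind_{\{Z>u(x)\}}]=2x\rho(x),\qquad x>0.
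\]
If $A$ and $B$ are square integrable and $\EE[A]=0$, then $\EE[AB]=\int_\R\EE[A\,\ind_{\{B>b\}}]\,\rd b$. This form of Hoeffding's covariance identity is Fubini's theorem applied to $B=\int_\R(\ind_{\{B>b\}}-\ind_{\{0>b\}})\,\rd b$. Using it with $(A,B)=(Z,Q)$, and then with $(A,B)=(Q-\nu,Z)$ and $b=u(x)$, gives two expressions for the same covariance:
\[
\EE[QZ]=\int_0^\infty\varphi(u(x))\,\rd x=\int_0^\infty2x\rho(x)u'(x)\,\rd x.
\]
Both integrands are nonnegative. Their product is $2x\rho(x)^2$, because $\Phi\circ u=F_\nu$ implies $\varphi(u)u'=\rho$. By the Cauchy--Schwarz inequality, $\EE[QZ]\ge\int_0^\infty\sqrt{2x}\,\rho(x)\,\rd x$, which is the first claim.

For the second, $a_\nu:=\EE[\sqrt Q]=\sqrt2\,\Gamma((\nu+1)/2)/\Gamma(\nu/2)$ satisfies $a_\nu a_{\nu+1}=\nu$, and $a_{\nu+1}\le\sqrt{\nu+1}$ by Jensen's inequality.\qed

\subsection{Proof of Proposition~\ref{prop:coupling}}

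For $i\ge j$, the entry $\fH_{ij}$ is a function of $\fT_{ij}$ alone and has law $\mathcal N(0,1+\delta_{ij})$. Hence $\fH$ is a GOE matrix.

Fix $i\ge j$ and consider $(\fT\fT^\top)_{ij}=\sum_{k\le j}\fT_{ik}\fT_{jk}$. If $i=j$, this sum is $\chi^2_\alpha$. If $i>j$, then, given the $j$th row of $\fT$, it is centered normal with variance $(\fT\fT^\top)_{jj}$. In both cases
\[
\EE[\fX_{ij}^2]=1+\delta_{ij}=\EE[\fH_{ij}^2].
\]
The terms of the sum with $k<j$ are independent of the centered variable $\fH_{ij}$, so
\[
\sqrt\alpha\,\EE[\fX_{ij}\fH_{ij}]=\EE[\fT_{ij}\fT_{jj}\fH_{ij}]\ge(1+\delta_{ij})\,\EE[\fT_{jj}].
\]
The last step is an equality for $i>j$, by independence, and is the first inequality of Lemma~\ref{lem:scalar} for $i=j$. The second inequality of that lemma, with $\nu=\alpha-j+1\in(0,\alpha]$, gives
\[
\frac{\EE[\fT_{jj}]}{\sqrt\alpha}\ge\frac{\alpha-j+1}{\sqrt{\alpha(\alpha+1)}}\ge\frac{\alpha-j+1}{\alpha+1/2}=1-\frac{2j-1}{2\alpha+1}.
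\]
Expanding the square, we conclude that
\[
\EE\big[(\fX_{ij}-\fH_{ij})^2\big]=2(1+\delta_{ij})-2\,\EE[\fX_{ij}\fH_{ij}]\le2(1+\delta_{ij})\,\frac{2j-1}{2\alpha+1},
\]
which implies \eqref{eq:entrywise}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\Sigma=O\Lambda O^\top$, with $O$ orthogonal, $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_d)$ and $\lambda_1=\|\Sigma\|_2$. Put $A:=O\Lambda^{1/2}=\Sigma^{1/2}O$. By Lemma~\ref{lem:Bartlett} and the invariance properties in Section~\ref{sec:definitions}, $A\fX A^\top\sim\mu_{\fW}$ and $A\fH A^\top\sim\mu_{\fZ}$. Proposition~\ref{prop:coupling} gives
\[
\EE\|A(\fX-\fH)A^\top\|_F^2=\sum_{i,j=1}^d\lambda_i\lambda_j\,\EE\big[(\fX_{ij}-\fH_{ij})^2\big]\le\frac{2d-1}{\alpha}\big\{\tr(\Sigma)^2+\|\Sigma\|_F^2\big\},
\]
which proves \eqref{eq:main}. Since $\|\Sigma^{-1}\|_2\lambda_i\ge1$ for all $i$,
\[
\|\Sigma^{-1}\|_2^2\big\{(d+2)\tr(\Sigma)^2+\|\Sigma\|_F^2\big\}\ge d(d+1)^2\ge4d^2>\pi(2d-1).
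\]
Thus \eqref{eq:GO} follows from \eqref{eq:main} and $d_{\mathrm W}\le d_{\mathrm W,2}$.

For the lower bound, let $v$ be the first column of $O$. The function $h(S):=\lambda_1\sin(v^\top Sv/\lambda_1)$ is $1$-Lipschitz and satisfies $h(ASA^\top)=\lambda_1\sin S_{11}$. By symmetry $\EE[\sin\fH_{11}]=0$, so
\[
d_{\mathrm W}(\mu_{\fW},\mu_{\fZ})\ge\lambda_1\,\big|\EE[\sin\fX_{11}]\big|.
\]
Now $\fX_{11}=(\fT_{11}^2-\alpha)/\sqrt\alpha$ with $\fT_{11}^2\sim\chi^2_\alpha$. The Taylor series of the logarithm therefore gives, as $\alpha\to\infty$,
\[
\EE\big[e^{\ri\fX_{11}}\big]=e^{-\ri\sqrt\alpha}\Big(1-\frac{2\ri}{\sqrt\alpha}\Big)^{-\alpha/2}=\exp\Big\{-1-\frac{4\ri}{3\sqrt\alpha}+\mathcal O(\alpha^{-1})\Big\}.
\]
The imaginary part is $-4/(3e\sqrt\alpha)+\mathcal O(\alpha^{-1})$, and \eqref{eq:lower} follows.\qed

\subsection{Proof of Proposition~\ref{prop:Stein}}

After translating and subtracting a constant, we may assume that $M=0$ and $h=\bar h$. In either class,
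\[
|h(S)-h(S')|\le C(1+\|S\|_F+\|S'\|_F)^p\,\|S-S'\|_F^\beta,
\]
with $p=0$ for $C^{0,\beta}$ and $\beta=1$ for $\Lip_p$. Since $\EE[h(\fN)]=0$ and $\|e^{-t}Y+\sigma_t\fN-\fN\|_F\le e^{-t}(\|Y\|_F+\|\fN\|_F)$, it follows that
\[
|\PP_th(Y)|\le C'e^{-\beta t}(1+\|Y\|_F)^{p+1}.
\]
So $f_h$ is well defined, and Fubini's theorem gives $\PP_sf_h-f_h=\int_0^s\PP_th\,\rd t$. By dominated convergence, $\PP_th\to h$ pointwise as $t\downarrow0$. This proves the opening assertion.

For (a), we have $[\PP_th]_\beta\le e^{-\beta t}[h]_\beta$ and $\int\PP_th\,\rd\gamma=0$. Hence $|\PP_th(Y)|\le e^{-\beta t}[h]_\beta\,d_{\mathrm{HK},\beta}(\delta_Y,\gamma)$. Integrate in $t$, and use $d_{\mathrm{HK},\beta}(\delta_Y,\gamma)\le\EE\|Y-\fN\|_F^\beta\le\|Y\|_F^\beta+\EE\|\fN\|_F^\beta$.

For (b) and (c), let $t>0$ and let $g$ be measurable and of polynomial growth. Then $\PP_tg$ is smooth, and differentiating the Gaussian density gives
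\begin{equation}\label{eq:ibp}
\partial_U\PP_tg(Y)=\frac{e^{-t}}{\sigma_t}\,\EE\big[\langle K^{-1}U,\fN\rangle_F\;g(e^{-t}Y+\sigma_t\fN)\big].
\end{equation}
If $g$ is also locally Lipschitz with gradient of polynomial growth, differentiating $g$ instead gives
\begin{equation}\label{eq:commute}
\partial_U\PP_tg=e^{-t}\,\PP_t\partial_Ug.
\end{equation}
Under the hypotheses of (b) or (c), these formulas show that the derivatives of $\PP_th$ of orders $1,\ldots,m$ are $\mathcal O(e^{-t}/\sigma_t)$, locally uniformly in $Y$. This bound is integrable in $t$, so $f_h\in C^m$ and we may differentiate under the integral sign.

Applying \eqref{eq:commute} $m$ times and integrating $e^{-mt}$ proves (b). For (c), apply \eqref{eq:commute} in the directions $U_2,\ldots,U_m$ and \eqref{eq:ibp} in the direction $U_1$, and use
\[
\EE\big|\langle K^{-1}U_1,\fN\rangle_F\big|=\sqrt{\frac2\pi}\,\|K^{-1/2}U_1\|_F,
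\qquad
\int_0^\infty\frac{e^{-mt}}{\sigma_t}\,\rd t=\frac{\sqrt\pi\,\Gamma(m/2)}{2\,\Gamma((m+1)/2)}.
\]
Finally, as in \cite{GO}, pass to a common orthonormal eigenbasis of $\Psi$ and $\Sigma$, with eigenvalues $\psi_i$ and $\lambda_i$. There $K$ multiplies the $(i,j)$ entry by
\[
\frac{\psi_i\lambda_j+\psi_j\lambda_i}{2}\ge\sqrt{\psi_i\lambda_i\psi_j\lambda_j}\ge\min_r\psi_r\lambda_r=\|(\Psi\Sigma)^{-1/2}\|_2^{-2},
\]
which gives the bound on $\|K^{-1/2}U_1\|_F$.\qed

\end{document}
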